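# Expansion is not enough: quantum codes on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connectivity graph of a good quantum LDPC code must contain expanders. We show that expansion is not sufficient. We consider qubit subsystem codes whose Pauli checks have bounded range in an $n$-vertex graph, with boundedly many qubits per vertex. On a random regular graph of fixed degree, with high probability, every such code has distance $O(n/\log n)$. If the code corrects independent erasures of a fixed positive rate with non-vanishing probability, then it encodes at most $n^{1-c}$ qubits, for a constant $c>0$. At erasure rates below $1/2$, this is polynomially worse than the square grid. We also prove converses. For suitable constant range and density, every bounded-degree expander carries codes with $k,d=\Omega(n/\log n)$, codes with $k\ge n^{1-\delta}$ that correct a constant erasure rate depending on $\delta$, and codes with $k=\Omega(n)$ and $d\ge\sqrt n/\log^4 n$.

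## 1 Introduction

Pauli operators on $N$ qubits, taken up to phase, form a vector space $\mathcal P=\mathbb F_2^{2N}$ with a symplectic form $\omega$ that records commutation. A *subsystem code* is a subspace $\mathcal G\subset\mathcal P$, spanned by operators called checks. Its stabilizer is $\mathcal S=\mathcal G\cap\mathcal G^\perp$, and it encodes $k=\frac12\dim(\mathcal G^\perp/\mathcal S)$ qubits. Stabilizer codes are the case $\mathcal G=\mathcal S$.

A *logical error* is an element of $\mathcal S^\perp=\mathcal G+\mathcal G^\perp$ that is not in $\mathcal G$. The distance $d$ is the least weight of a logical error. A set of qubits is *correctable* if it supports no logical error, which is the condition for recovering from its erasure.

**Definition.** A code is *$(r,q)$-local* on a graph $G$ if its qubits sit on the vertices, at most $q$ on each, and $\mathcal G$ is spanned by operators supported in balls of radius $r$.

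Throughout, $n$ is the number of vertices of $G$. We call $G$ an *$\epsilon$-expander* if every set $U$ of at most $n/2$ vertices has at least $\epsilon|U|$ outgoing edges.

Which graphs carry good codes? Euclidean lattices do not [1, 2], and neither do graphs with small separators [3]. Baspin [4] proved that large $k$ and $d$ force many large expanders in the connectivity graph, and proposed expansion as the natural measure of connectivity. For classical codes a converse holds, since every bounded-degree expander carries a good code [5]. For quantum codes, Baspin and Williamson [6] built subsystem codes with $k,d\ge n/\operatorname{polylog} n$ on every such expander, and asked whether this scaling is optimal. Bounds based on separators or volume growth cannot decide this, because they are vacuous on expanders.

A random $\Delta$-regular graph is an expander with high probability (w.h.p.) [7]. We show that it carries no good quantum code. In the next two theorems, the code may be chosen after the graph is drawn.

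**Theorem 1.** *Fix $\Delta\ge3$, $r$ and $q$. There is a constant $C$ such that w.h.p. every $(r,q)$-local subsystem code with $k\ge1$ on a uniformly random $\Delta$-regular graph satisfies*
$$d\,\log(2+k/d)\le C\,n/\log n .$$

Under random noise the loss is polynomial.

**Theorem 2.** *Fix $\Delta\ge 3$, $r$, $q$ and $0<p\le 1$. There is $c>0$ such that w.h.p. the following holds for every $(r,q)$-local subsystem code with $k\ge n^{1-c}$ on a uniformly random $\Delta$-regular graph. If each qubit is erased independently with probability $p$, the erased set is correctable with probability $o(1)$.*

For comparison, surface code patches on the square grid protect $\Omega(n/\log^2n)$ qubits against any fixed erasure rate below $1/2$ [8].

Our converses hold on every expander.

**Theorem 3.** *Fix $\Delta$ and $\epsilon>0$. There are $r,q$ such that, for large $n$, every $\epsilon$-expander of maximum degree $\Delta$ carries $(r,q)$-local subsystem codes of each of the following kinds.*

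1. *$k,d=\Omega(n/\log n)$.*
2. *For any fixed $0<\delta<1$: $k\ge n^{1-\delta}$, and independent erasures of some rate $p(\delta)>0$ are correctable with probability $1-o(1)$.*
3. *$k=\Omega(n)$ and $d\ge\sqrt n/\log^4n$.*

So for large enough constants $r,q$, the best distance on almost every $\Delta$-regular graph is $\Theta(n/\log n)$. The best dimension at that distance is also $\Theta(n/\log n)$. The exponent $c$ of Theorem 2 must then tend to zero with $p$. The third item shows that constant rate is compatible with polynomial distance, although on a random graph it is not compatible with a threshold.

The upper bounds come from a conservation law. A local code defines a bilinear form on $\mathcal S$ for every edge, and these forms sum to zero at every vertex. A code of large distance needs many stabilizers on which this current is nonzero. A random graph cannot support such a current.

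The closest earlier results are the following.

1. Hastings [9], building on Bravyi and Vyalyi [10], showed that commuting local Hamiltonians on graphs of large girth have trivial ground states. Corollary 11 is a distance bound in that spirit. Those arguments need commuting checks. Theorem 3 shows that girth cannot force small distance for subsystem codes.
2. Bacon, Flammia, Harrow and Shi [11] turned circuits into sparse subsystem codes, and wire codes [6] place such codes on general graphs. Lemma 13 is a variant of these constructions. Theorem 3(1) sharpens [6] using the minor theorem that [4] applied to classical codes.
3. Lemma 4 is a rank analogue of the entropy inequalities for random regular graphs of Bowen [12] and of Backhausz and Szegedy [13]. Lemma 6 is a deterministic form of the pinning used for sparse random matrices in [14].

### 1.1 Open questions

1. Can a constant-rate code on a random regular graph have distance much larger than $\sqrt n$? Theorem 1 only gives $d=O(n/(\log n\log\log n))$.
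2. How does the best exponent in Theorem 2 depend on $p$?
3. Which explicit expanders satisfy the conclusions of Theorems 1 and 2? Do similar bounds hold for non-Pauli codes?

## 2 Random graph results

This section concerns only graphs and linear algebra. Its main result is Theorem 5. All vector spaces are finite-dimensional over $\mathbb F_2$, logarithms are in base 2, and $n$ is large.

We use the *configuration model*. Each of $n$ vertices has a prescribed number of ports, between $1$ and $\Delta$, and the edges form a uniformly random perfect matching of the ports. In the $\Delta$-regular case the result is simple with probability bounded away from zero, and is then uniform [7]. So statements that hold w.h.p. transfer to random regular graphs. Constants in this section depend only on $\Delta$ and an integer $b$.

### 2.1 A rank inequality

Two subspaces *meet* if their intersection is nonzero. A family $(A_e)$ of subspaces indexed by edges is *diffuse* if each member meets at most $\sqrt n$ others. For a vertex $x$, write $A_x=\sum_{e\ni x}A_e$.

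**Lemma 4.** *W.h.p. the following holds for every connected subgraph $H$, with $\nu$ vertices, and every diffuse family $(A_e)_{e\in E(H)}$ of nonzero subspaces of dimension at most $b$:*
$$\dim\sum_eA_e\ \le\ \sum_x\dim A_x-\sum_e\dim A_e+O\Big(1+\frac{\nu}{\log n}\Big).$$

*Proof.* A *pattern* on a set $X$ of $\nu$ vertices consists of an integer $0\le a_h\le b$ for each port $h$ at $X$, and a quotient $Q_x$ of $\bigoplus_{h\text{ at }x}\mathbb F_2^{a_h}$ for each $x\in X$. There are $2^{O(\nu)}$ patterns on $X$.

Fix a pattern, and a set $\tau$ of pairs of ports that forms a spanning tree on $X$ and has $a_h=a_{h'}$ on each pair. Condition on $\tau\subset G$. We maintain a quotient $Q$ of $\bigoplus_xQ_x$, and write $B_h$ for the image of $\mathbb F_2^{a_h}$ in $Q$. To *glue* an edge $\{h,h'\}$ is to identify in $Q$ the standard basis vectors of $h$ with those of $h'$.

First glue the edges of $\tau$. Then repeatedly take the first unmatched port $h$ at $X$ with $a_h>0$, and reveal its partner $h'$. If $h'$ is at $X$ and $a_{h'}=a_h$, glue the edge. Otherwise stop.

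Call a step *lucky* if the following three conditions hold:

- there were at least $n^{3/4}$ candidates for $h'$;
- $B_h$ met at most $3\sqrt n$ of the other spaces $B_{h''}$;
- $B_{h'}$ was one of the spaces it met.

Given the past, a step is lucky with probability at most $3n^{-1/4}$. There are at most $\Delta\nu$ steps. The graph $G$ always has at most $n\Delta^{2\nu}$ subtrees on $\nu$ vertices. So the expected number of pairs of a subtree and a pattern with at least $j$ lucky steps is at most
$$n\Delta^{2\nu}\cdot2^{O(\nu)}\cdot2^{\Delta\nu}(3n^{-1/4})^j .$$
This is at most $n^{-2}$ for some $j=O(1+\nu/\log n)$. Summing over $\nu$, w.h.p. no pair has that many lucky steps.

Now let $H$ and $(A_e)$ be given. Choose a basis of each $A_e$. This defines a pattern with $Q_x=A_x$, where $a_h=0$ for ports not used by $H$. Take a spanning tree $\tau$ of $H$. The process then glues exactly the edges of $H$.

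At every stage, $Q$ maps onto $\sum_eA_e$, and this map sends $B_h$ isomorphically to the space $A_e$ of its edge. So $B_h$ meets at most $2\sqrt n+1$ of the other spaces.

Gluing $e=\{h,h'\}$ lowers $\dim Q$ by exactly $\dim A_e$ unless $B_h$ meets $B_{h'}$. This exception never occurs for an edge of $\tau$, since such an edge joins different direct summands. Every other exception is either lucky or occurs with fewer than $n^{3/4}$ candidates. There are at most $n^{3/4}$ steps of the second kind. They occur only if $\Delta\nu\ge n/2$, because all matched ports are at $X$.

So there are $O(1+\nu/\log n)$ exceptions, and each costs at most $b$ dimensions. Initially $\dim Q=\sum_x\dim A_x$, which gives the inequality. ∎

### 2.2 Removing a flow at low cost

**Definition.** A *flow* of rank $b$ on a vector space $Y$ is a family of symmetric bilinear forms $J_e$ on $Y$, one for each edge and each of rank at most $b$, that sum to zero over the ports of every vertex.

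Put $A_e=\{J_e(\cdot,y):y\in Y\}\subset Y^*$. An edge is *active* if $A_e\neq0$. The flow is *diffuse* if $(A_e)$ is diffuse. Its *width* is
$$\rho(Y)=\dim\sum_eA_e ,$$
which is the codimension of the common kernel of the forms. A flow restricts to a flow on any subspace of $Y$.

**Theorem 5.** *There is $C_0$ such that w.h.p. every diffuse flow of rank $b$ with $m$ active edges has*
$$\rho(Y)\le C_0\big(m/\log n+\sqrt n\big).$$

*Proof.* Fix a vertex $x$. The form $\bigoplus_{h\text{ at }x}J_h$ is nondegenerate on $\bigoplus_{h\text{ at }x}Y/\ker J_h$. It vanishes on the diagonal image of $Y$, which has dimension $\dim A_x$. Hence
$$2\dim A_x\le\sum_{h\text{ at }x}\dim A_h .$$

Let $H$ be a component of the subgraph formed by the active edges. Summing over its vertices gives $\sum_x\dim A_x\le\sum_e\dim A_e$. No vertex has exactly one active port, so $H$ contains a cycle and has at least as many edges as vertices. By Lemma 4, $H$ contributes $O(1+|E(H)|/\log n)$ to the width.

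It remains to count the components. The expected number of cycles of length $\ell\le n/4$ in $G$ is at most $(2\Delta^2)^\ell$. So for a small constant $\gamma>0$, w.h.p. there are at most $\sqrt n$ cycles shorter than $\gamma\log n$. There are therefore at most $\sqrt n+m/(\gamma\log n)$ components. ∎

Let $\Phi(Y)=\sum_e\operatorname{rank}(J_e|_Y)$. This is $O(n)$, and it cannot increase on passing to a subspace.

**Lemma 6 (Pinning).** *Every flow of rank $b$ is diffuse on some subspace $Y'\subset Y$ of codimension at most $b(\Phi(Y)-\Phi(Y'))/\sqrt n$.*

*Proof.* Suppose $A_e$ meets more than $\sqrt n$ other spaces $A_{e'}$. Pass to $\ker J_e$, which has codimension at most $b$. This kills a nonzero functional in each of those spaces, so $\Phi$ falls by more than $\sqrt n$. Repeat until the flow is diffuse. ∎

Pinning and then passing to the common kernel gives the following.

**Corollary 7.** *W.h.p. every flow of rank $b$ vanishes identically on a subspace of codimension $O(n/\log n)$.*

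## 3 Current-based bounds on codes

### 3.1 The current of a code

Let $\mathcal G$ be $(r,q)$-local on any simple graph $G$ of maximum degree $\Delta$. Call an operator *small* if it is supported in a ball of radius $2r$. For an edge $e$, let $N(e)$ be the set of qubits within distance $2r$ of both its ends. Choose $w=w(\Delta,r,q)$ such that a ball of radius $2r$ holds at most $w$ qubits, and each qubit lies in $N(e)$ for at most $w$ edges.

Fix a basis of $\mathcal G$ consisting of local checks. For each check $g$ in the basis, fix a subtree $T_g$ of $G$, of radius at most $r$, that contains its support. If $xy$ is an edge of $T_g$, let $g^{xy}$ be the restriction of $g$ to the component of $T_g-xy$ containing $y$. Otherwise put $g^{xy}=0$.

Extend $g\mapsto g^{xy}$ linearly to $\mathcal G$. For every $s\in\mathcal G$, the operator $s^{xy}$ is supported in $N(xy)$, and
$$s^{xy}+s^{yx}\in\mathcal G,\qquad s|_x+\sum_{y\sim x}s^{xy}\in\mathcal G. \tag{1}$$
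Here $s|_x$ is the restriction of $s$ to the qubits at $x$. Indeed, for a basis element $g$, both expressions equal $g$ or $0$.

The *current* through $xy$ is the symmetric bilinear form on $\mathcal S$ given by
$$J_{xy}(s,s')=\omega(s^{xy},s')+\omega(s'^{\,xy},s).$$

**Lemma 8.** *The current is a flow of rank $4w$. Also, $J_e(s,s')=0$ whenever $s$ and $s'$ both vanish on $N(e)$.*

*Proof.* Stabilizers commute with $\mathcal G$. So by (1), $J_{xy}=J_{yx}$, and the currents at $x$ sum to $\omega(s|_x,s')+\omega(s'|_x,s)=0$. Each of the two terms of $J_e$ depends on one of its arguments only through the restriction to $N(e)$. This gives the rank bound and the last claim. ∎

Where there is no current, operators can be cut into small pieces.

**Lemma 9 (Cutting).** *Suppose every $J_e$ vanishes on a subspace $\mathcal S'\subset\mathcal S$. Let $\mathcal L$ be the span of the small operators that commute with $\mathcal S'$. Then $\mathcal G\subset\mathcal L$ and $\mathcal L^\perp\subset\mathcal L$.*

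*Proof.* The checks are small and commute with $\mathcal S$, so $\mathcal G\subset\mathcal L$.

Let $z\in\mathcal L^\perp$. For each edge $e$, the operator $z$ commutes with every operator on $N(e)$ that commutes with $\mathcal S'$. By duality, $z$ agrees on $N(e)$ with some $\sigma_e\in\mathcal S'$. Define the small operators
$$z_x=z|_x+\sum_{y\sim x}(\sigma_{xy})^{xy}.$$
For $s\in\mathcal S'$, the vanishing of the current gives
$$\omega\big((\sigma_{xy})^{xy},s\big)=\omega(s^{xy},\sigma_{xy})=\omega(s^{xy},z).$$
Therefore
$$\omega(z_x,s)=\omega\Big(s|_x+\sum_{y\sim x}s^{xy},\ z\Big)=0,$$
by (1) and because $z\in\mathcal G^\perp$. So each $z_x$ lies in $\mathcal L$. By (1) again, $\sum_xz_x\in z+\mathcal G$. Hence $z\in\mathcal L$. ∎

For a set $U$ of qubits, let $\mathcal P_U$ be the space of operators supported on $U$. Let $\mathcal S_U=\mathcal S\cap\mathcal P_U^\perp$ be the space of stabilizers that vanish on $U$. If $U$ is correctable, then $\mathcal S^\perp\cap(\mathcal G+\mathcal P_U)=\mathcal G$. Taking orthogonals gives $\mathcal S+(\mathcal G+\mathcal P_U)^\perp=\mathcal G^\perp$. This is the cleaning lemma [2], and it shows that
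$$\omega\text{ has rank }2k\text{ on }(\mathcal G+\mathcal P_U)^\perp. \tag{2}$$

**Proposition 10.** *Let $k\ge1$ and let $U$ be correctable. Suppose the current vanishes on a subspace $\mathcal S'\subset\mathcal S_U$ of codimension $t$.*

1. *There are small operators $\ell_1,\dots,\ell_k$ that commute with $\mathcal S'$ and are independent modulo $\mathcal G+\mathcal P_U$.*
2. *If $U=\emptyset$, then $d\le w(t+1)$.*

*Proof.* Take $\mathcal L$ from Lemma 9. The form $\omega$ vanishes on $\mathcal L^\perp$. So by (2), the space $\mathcal L^\perp\cap(\mathcal G+\mathcal P_U)^\perp$ has codimension at least $k$ in $(\mathcal G+\mathcal P_U)^\perp$. Dually, $\mathcal L$ has dimension at least $k$ modulo $\mathcal G+\mathcal P_U$. This proves the first item.

For the second, consider the syndrome map $\mathcal L\to(\mathcal S/\mathcal S')^*$. Its image is spanned by the syndromes of at most $t$ small operators in $\mathcal L$. So its kernel $\mathcal L\cap\mathcal S^\perp$ is spanned by sums of at most $t+1$ small operators.

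If $d>w(t+1)$, it follows that $\mathcal L\cap\mathcal S^\perp\subset\mathcal G$. Taking orthogonals gives $\mathcal G^\perp\subset\mathcal L^\perp+\mathcal S\subset\mathcal L$. Then $\mathcal G^\perp\subset\mathcal L\cap\mathcal S^\perp\subset\mathcal G$, which contradicts $k\ge1$. ∎

For stabilizer codes, no randomness is needed.

**Corollary 11.** *Suppose that at most $z$ edges of $G$ lie on cycles of length at most $4r$. Then every $(r,q)$-local stabilizer code on $G$ with $k\ge 1$ has $d\le w(4wz+1)$.*

*Proof.* Let $e=xy$ lie on no such cycle, and let $g,g'$ be basis checks. We show that $J_e(g,g')=0$. This is clear if $e$ is in neither tree.

If $e$ is in both trees, the $x$-side of each tree misses the $y$-side of the other. Both terms of $J_e(g,g')$ then equal $\omega(g^{xy},g'^{\,xy})$, and they cancel.

If $e$ is only in $T_g$, then $T_{g'}$ meets at most one side of $T_g$. So $\omega(g^{xy},g')$ is either $0$ or $\omega(g,g')$, which is also $0$.

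Now apply Proposition 10 to the common kernel of the remaining $z$ currents. ∎

### 3.2 Distance

*Proof of Theorem 1.* By Lemma 8 and Corollary 7, Proposition 10 applies with $U=\emptyset$ and $t=O(n/\log n)$. So $d=O(n/\log n)$. This proves the theorem when $k\le d$. The case $d\le4w$ is trivial.

In the remaining case, put $j=\lfloor d/4w\rfloor$. Two different sums of $j$ of the operators $\ell_i$ have different syndromes, since otherwise their difference is a logical error of weight less than $d$. Hence $(k/j)^j\le\binom kj\le2^t$. This gives $d\log(k/d)\le8wt$. ∎

Adding random long-range links to a lattice does not produce linear distance either. A family of graphs is *hyperfinite* if, for every $\eta>0$, deleting at most $\eta n$ edges leaves components of size bounded in terms of $\eta$. Grids of any fixed dimension are examples.

**Corollary 12.** *Let $G$ be the union of a graph from a bounded-degree hyperfinite family and a uniformly random perfect matching. For fixed $r,q$, w.h.p. every $(r,q)$-local subsystem code on $G$ with $k\ge1$ has $d=o(n)$.*

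*Proof.* Fix $\eta$ and choose the edges to delete. Pass to the common kernel of their currents, which has codimension at most $4w\eta n$. Contract the components that remain in the hyperfinite graph. The matching becomes a configuration model of bounded degree.

The currents on the matching form a flow of rank $4w$ on this multigraph. (A matching edge parallel to an existing edge is given zero current.) By Corollary 7, we can take $t\le4w\eta n+O_\eta(n/\log n)$ in Proposition 10. The constant $w$ does not depend on $\eta$, and $\eta$ is arbitrary. ∎

### 3.3 Erasures

Theorem 5 says that a wide diffuse flow has $\Omega(\log n)$ active edges per unit of width. Random erasures therefore destroy its width at rate $\Omega(\log n)$.

*Proof of Theorem 2.* Fix a graph satisfying Theorem 5 with $b=4w$, and a code on it. Give each edge an independent Poisson clock of rate one, and run the clocks until time $\theta=(p/2w)^w$. Let $U$ be the union of the sets $N(e)$ over the edges that have rung.

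The set $U$ is stochastically dominated by independent erasure of rate $p/2$. To see this, toss a coin of bias $p/2w$ for each pair $(i,e)$ with $i\in N(e)$. All the coins of $e$ succeed with probability at least $\theta$, while a qubit has some successful coin with probability at most $p/2$. We may therefore assume that the erased set contains $U\cup U'$, where $U'$ is an independent erasure of rate $p/2$.

*First round.* We maintain a subspace $Y\subset\mathcal S$ on which the current is diffuse. Start with $\mathcal S$ and apply Lemma 6. When $e$ rings, keep only the elements of $Y$ that vanish on $N(e)$, and apply Lemma 6 again. Since $\Phi$ never increases, all the pinning together costs $O(\sqrt n)$ dimensions. So the final space $Y$ has codimension $O(\sqrt n)$ in $\mathcal S_U$.

The width never increases, and it strictly decreases when an active edge $e$ rings. Indeed, let $K$ be the common kernel in $Y$, and let $Y^-$ be the new space. By Lemma 8, $J_e$ vanishes on $Y^-+K$, so $Y^-+K\ne Y$. Thus
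$$\rho(Y^-)\le\dim\big((Y^-+K)/K\big)<\rho(Y).$$

Let $\rho_u$ be the width and $m_u$ the number of active edges at time $u$. By Theorem 5,
$$\frac{\mathrm d}{\mathrm du}\mathbb E\rho_u\le-\mathbb E m_u\le-\frac{\log n}{C_0}\big(\mathbb E\rho_u-C_0\sqrt n\big).$$
Since $\rho_0=O(n)$, we get $\mathbb E\rho_\theta=O(n^{1-2c})$ for some $0<c\le1/4$ depending only on $\Delta,r,q,p$.

Let $\mathcal S'$ be the common kernel in the final space $Y$. By Markov's inequality, its codimension $t$ in $\mathcal S_U$ is at most $n^{1-3c/2}$ with probability $1-o(1)$.

*Second round.* If $U$ is not correctable, we are done. Otherwise take $\ell_1,\dots,\ell_k$ from Proposition 10. They are linearly independent, so each ball of radius $2r$ supports at most $2w$ of them. Hence $\Omega(k)$ of them have pairwise disjoint supports. Each of these lies inside $U'$ with probability at least $(p/2)^w$, independently.

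Since $k\ge n^{1-c}$, with probability $1-o(1)$ more than $t$ of them lie inside $U'$. Some nonzero combination $\ell$ of those commutes with all of $\mathcal S_U$. Now $\mathcal S_U^\perp=\mathcal S^\perp+\mathcal P_U$, so $\ell+a\in\mathcal S^\perp$ for some $a\in\mathcal P_U$. Also $\ell+a\notin\mathcal G$, by independence modulo $\mathcal G+\mathcal P_U$. So $\ell+a$ is a logical error supported on the erased set. ∎

## 4 Converse to the distance bound

From now on, $G=(V,E)$ is any $\epsilon$-expander of maximum degree $\Delta$. We use two known results.

- **Good quantum LDPC codes** [15]. There are CSS codes of length $N$ with dimension and distance $\Omega(N)$, bounded check weight and bounded qubit degree. They exist for an increasing sequence of lengths with bounded ratios.
- **Minors in expanders** [16, Theorem 1.1], also proved by Krivelevich and Nenadov. There is $c_1=c_1(\Delta,\epsilon)>0$ such that every graph with at most $c_1n/\log n$ vertices and edges in total is a minor of $G$.

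A *drawing* of a graph in $G$ sends nodes to vertices and edges to walks, so that each vertex of $G$ is used $O(1)$ times.

Every bounded-degree graph with $O(n/\log n)$ nodes has a drawing. To see this, apply the minor theorem to the Cartesian product of $G$ with a cubic expander of large constant size, and project to $G$. The spectral gap of the product is the smaller of the two gaps. So by Cheeger's inequalities, the constant in the minor theorem does not depend on that size.

Consider a CSS code with stabilizer spaces $S_X\perp S_Z$ in $\mathbb F_2^N$. A *network* for $S_X$ is a pair of matrices $(W_X,\pi_X)$ acting on a vector $y$ of variables, with $\pi_X(\ker W_X)=S_X$. The rows of $W_X$ are its *equations*. The network has *spread* $\beta\ge1$ if, for every $y$, the vector $\pi_Xy$ is within Hamming distance $\beta|W_Xy|$ of $S_X$.

Given networks for $S_X$ and $S_Z$, add one qubit for each equation. Define a subsystem code by the following spaces of $X$-type and $Z$-type operators:
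$$\mathcal G_X=\{(\pi_Xy,\ W_Xy,\ u)\},\qquad\mathcal G_Z=\{(\pi_Zy,\ u,\ W_Zy)\}. \tag{3}$$
Here $y$ and $u$ range over all vectors. The *diagram* of the networks has a node for each variable, equation and original qubit, and an edge for each nonzero matrix entry.

**Lemma 13.** *The code (3) has the same dimension as the CSS code. Its $X$-type logical errors are the vectors*
$$(x+\pi_Xy,\ W_Xy,\ u)\quad\text{with }x\in S_Z^\perp\setminus S_X, \tag{4}$$
*and symmetrically for $Z$. Suppose the CSS code has distance $d_0$, both networks have spread $\beta$, and the diagram has a drawing. Then $G$ carries a local code of the same dimension with distance at least $d_0/\beta$.*

*Proof.* The $X$-type operators commuting with $\mathcal G_Z$ are the vectors $(x,0,v)$ with $\pi_Z^Tx=W_Z^Tv$. Such a $v$ exists exactly when $x\perp\pi_Z(\ker W_Z)=S_Z$.

Adding $\mathcal G_X$ gives all vectors of the form (4) with $x\in S_Z^\perp$. Such a vector lies in $\mathcal G_X$ exactly when $x\in\pi_X(\ker W_X)=S_X$. This proves the first two claims. A logical error (4) has weight at least
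$$\max(0,\,d_0-\beta|W_Xy|)+|W_Xy|\ \ge\ d_0/\beta .$$

To make the code local, replace each edge of the diagram by a chain of copies of its variable along the corresponding walk, with consecutive copies equated. A violated equation in a chain affects only one coordinate of $Wy$ or $\pi y$, so the spread is still $\beta$. The code (3) is now generated by single-qubit operators and one operator of bounded range for each variable. It has $O(1)$ qubits per vertex. ∎

*Proof of Theorem 3(1).* Take a good quantum LDPC code of length $\Theta(n/\log n)$. Use one variable for each check and no equations, with $\pi$ the transposed check matrix. The spread is $1$. The diagram is the Tanner graph, which has a drawing. Apply Lemma 13. ∎

## 5 Partial converse to the erasure bound

A chain of logarithmic length is unlikely to survive erasures of constant rate. We replace each chain by a cable of many strands that branches quickly at both ends.

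Add loops to make $G$ regular of degree $2\Delta$, and let the arcs of $G'$ be the walks of a large constant length. Then $G'$ is a symmetric directed multigraph with a loop at every vertex, and its in- and out-degrees equal a large constant $D$. By Cheeger's inequality, we may assume that the nontrivial eigenvalues of its transition matrix $P$ lie in $[0,\lambda]$, where $\lambda=2^{-10}$.

Put $h=\lfloor\frac\delta4\log n\rfloor$ and $\ell=\lceil\log n\rceil$. Let $\Gamma$ consist of two complete binary trees of depth $h$, with corresponding leaves joined by paths of length $3\ell$. Its $2^h$ shortest root-to-root paths are its *strands*. Each has length at most $5\log n$.

A *cable* from $x$ to $y$ is the image of a random map $\varphi:\Gamma\to G'$. The roots go to $x$ and $y$. Each child is one random step from its parent. Each long path is a random walk conditioned on its endpoints. We regard the image as a simple graph.

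**Lemma 14.** *Let $x,y$ be independent uniform vertices. Each node of $\Gamma$ is sent to any given vertex with probability at most $2/n$. Suppose each edge of the cable is deleted independently with probability $p$, where $p$ is small in terms of $\delta$. Then $x$ and $y$ remain connected with probability $1-O(p)-o(1)$.*

*Proof.* For $j\ge\ell$, every entry of $P^j$ is $(1\pm n^{-9})/n$. Remove any stretch of $\ell$ edges from each long path. Up to a factor $1+o(1)$ in every probability, the two remaining trees are mapped by independent stationary random walks. The stretches can be chosen so that any two given nodes $v,v'$ remain. This proves the first claim, and also
$$\Pr[\varphi(v)=\varphi(v')]\le2\big(\lambda^{\operatorname{dist}(v,v')}+1/n\big). \tag{5}$$

Pick two independent uniform strands, and let $I$ count the edges common to their images. Let $a\ge1$ be an integer. With probability at least $1-2^{-a}-2^{-h}$, the strands are distinct and separate within $a$ steps of each root.

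In that case, $I>4a$ forces a collision between a node of the second strand and an unshared node of the first at distance at least $a$ from both branching points. Every path between two such nodes passes through a branching point. So summing (5) over these pairs gives $O(\lambda^a+\log^2n/n)$. Hence
$$\Pr[I>4a]=O(2^{-a}+n^{-\delta/4}).$$

We finish with the second moment method, as in [17]. Give a strand weight $(1-p)^{-j}$ if its image has $j$ edges and all of them survive, and weight $0$ otherwise. The average weight $Z$ has $\mathbb EZ=1$ and
$$\mathbb EZ^2=\mathbb E(1-p)^{-I}\le1+O(p)+O\big(n^{-\delta/4}(1-p)^{-5\log n}\big).$$
For small $p$, the last term is $o(1)$. Finally, $\Pr[Z>0]\ge1/\mathbb EZ^2$. ∎

*Proof of Theorem 3(2).* Take a good quantum LDPC code of length $N=\Theta(n^{1-\delta})$ and dimension at least $n^{1-\delta}$. We may assume that it has no checks of weight one. Place its qubits at independent uniform vertices.

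For each check, order its qubits and join consecutive ones by independent cables. Give each cable one variable per vertex and one equality per edge. Consecutive cables of a check share the variable at their common qubit, and $\pi$ adds each end variable to its qubit. This defines networks, and hence a code (3) whose checks have bounded range.

Call a cable *spoiled* if it meets a cable with which it shares no end qubit. Two cables with no common end qubit are independent. So by Lemma 14, a cable is spoiled with probability $O(N4^h\log^2n/n)=o(1)$.

Let $U_0$ consist of the equation qubits and end qubits of the spoiled cables. Outside $U_0$, there are $O(1)$ qubits per vertex.

Now erase qubits at rate $p$. Say that a cable *fails* if it is spoiled or its erased equations disconnect its ends. By Lemma 14, we can fix the placement and the cables so that the expected number of failures is $(O(p)+o(1))N$. The failures are then independent. So with probability $1-o(1)$, the numbers of failed cables and of erased original qubits are both $(O(p)+o(1))N$.

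On this event, suppose a vector (4) is supported on $U_0$ and the erased qubits. For a check with no failed cable, $y$ takes the same value at all its qubits, so that check contributes a stabilizer to $\pi_Xy$. Hence $x$ is within distance $(O(p)+o(1))N$ of $S_X$. For small $p$, this contradicts the linear distance of the original code. The same argument applies to $Z$. So the union of $U_0$ and the erased set is correctable.

Finally, delete the qubits in $U_0$ and restrict the checks to the rest. The resulting code is local, and by (2) it has the same dimension. Any logical error of the new code extends over $U_0$ to a logical error of the old one. So the new code corrects the erasure with probability $1-o(1)$. ∎

## 6 Constant rate on every expander

We first compress $\Omega(n)$ bits into $O(n/\log n)$ parities, using walks that $G$ already contains. What remains is small enough to be drawn by the minor theorem. Put $L=\lfloor\frac1{40}\log n\rfloor$, so that $\lambda^{2L}\ge n^{-1/2}$.

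**Lemma 15.** *There are a set $V_0$ of at least $n/2$ vertices and $m\le Dn/L$ arc-disjoint trails in $G'$, each of length at most $2L$, with the following property. Let $H\in\mathbb F_2^{m\times V_0}$ record the parity of the number of times each trail leaves each vertex. Then $\ker H$ contains no nonzero vector of weight at most $\sqrt n$.*

*Proof.* At each vertex, choose an independent uniform bijection from incoming to outgoing arcs. This splits the arcs into closed trails. A *piece* is a run of between $1$ and $2L$ distinct consecutive arcs in one of them.

Put $K=\lfloor D/4\rfloor$. A *knot* is a set $A$ of vertices, with $1\le|A|\le\sqrt n$, together with at least $K(2|A|-1)$ arc-disjoint pieces having both ends in $A$. We also require that the resulting multigraph on $A$ has $K$ edge-disjoint spanning trees.

We first show that a given vertex $v$ belongs to the set $A$ of some knot with probability at most $1/2$. Consider knots whose pieces have total length $\Lambda$, so that $\Lambda\ge K|A|$. One of the spanning trees has length at most $\Lambda/K$. So $A$ lies on a walk from $v$ of length $\lfloor2\Lambda/K\rfloor$. Since $D$ is large, there are at most $(2D)^{2\Lambda/K}\le2^\Lambda$ choices of $A$.

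Fix $A$. For $j\le2L$, the number of walks of length $j$ from $A$ to $A$ is at most
$$D^j|A|(\lambda^j+|A|/n)\le2|A|(D\lambda)^j .$$
Any $i$ prescribed transitions at a vertex occur with probability at most $(D-i)!/D!\le(\mathrm e/D)^i$. So a given family of arc-disjoint walks, of lengths $j_1,j_2,\dots$, consists of pieces with probability at most $\prod_i(\mathrm e/D)^{j_i-1}$.

Weight each walk of length $j$ by $8^j$ and sum over all families. The expected number of families of total length $\Lambda$ is then at most
$$8^{-\Lambda}\exp\Big(\frac{2D|A|}{\mathrm e}\sum_{j\ge1}(8\mathrm e\lambda)^j\Big)\le8^{-\Lambda}\,2^\Lambda,$$
where we used $D|A|\le5\Lambda$. The probability in question is therefore at most $\sum_{\Lambda\ge K}2^{-\Lambda}\le1/2$.

Fix an outcome in which the set $V_0$ of vertices belonging to no such $A$ has size at least $n/2$. Cut every closed trail of length at least $L$ into trails of length between $L$ and $2L$. These are the trails of the statement.

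Suppose $A\subset V_0$, $1\le|A|\le\sqrt n$ and $H1_A=0$. Mark the $D|A|$ arcs whose tails lie in $A$. Each of our trails has an even number of marked arcs. Pair them in order, and for each pair take the piece running from the first arc to just before the second. In a closed trail shorter than $L$, take the piece from each marked arc to just before the next. This gives at least $D|A|/2\ge2K|A|$ arc-disjoint pieces with ends in $A$.

Let $A'\subset A$ be a minimal nonempty set spanning at least $K(2|A'|-1)$ of these pieces. By minimality, every partition of $A'$ into $j$ parts is crossed by at least $K(j-1)$ pieces. By the Tutte–Nash-Williams theorem [18], this condition gives $K$ edge-disjoint spanning trees. So $A'$ carries a knot, contradicting $A'\subset V_0$. ∎

*Proof of Theorem 3(3).* Put $m_1=\lceil n/\log^2n\rceil$ and $t=\lceil\sqrt{n/\log n}\,\rceil$.

*Further compression.* Consider a random matrix with $a$ rows and at most $n$ columns. Let each column be a sum of $c$ independent uniform unit vectors, where $c$ is even. Any $j$ given columns sum to zero with probability at most $(cj/a)^{cj/2}$, since the unit vectors must pair up. A union bound gives two matrices:

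- $R_1\in\mathbb F_2^{m_1\times m}$, with $c=6$ and no nonzero kernel vector of weight at most $D\sqrt n$. By the Chernoff bound, we may also take its row weights to be $O(\log n)$.
- $R_2\in\mathbb F_2^{t\times m_1}$, with $c=2\lceil\log n\rceil$ and no nonzero kernel vector of weight at most $t/8c$.

The columns of $H$ have weight at most $D$. So, however the rows of $H$ are ordered, every nonzero kernel vector of $R_2R_1H$ has weight at least some $d_0=\Theta(t/\log n)$. Let $M_X$ and $M_Z$ be two such products, with orderings to be chosen below.

*A CSS code.* We make these checks commute by the entanglement-assisted method of [19], storing the auxiliary qubits in a small good code. Take a CSS code with $O(t)$ qubits, $t$ logical qubits and distance at least $t$. Let $B_X,B_Z$ be full-rank check matrices for it. Let $L_X,L_Z$ list its logical operators, with $L_XL_Z^T=I$. Define $S_X$ and $S_Z$ as the row spaces of
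$$\begin{pmatrix}M_X&L_X\\0&B_X\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}M_Z&M_ZM_X^TL_Z\\0&B_Z\end{pmatrix}.$$
They are orthogonal, and the code has dimension at least $|V_0|-t=\Omega(n)$.

Suppose $(x,f)\perp S_Z$ has weight less than $d_0\le t$. Then $B_Zf=0$, so $f$ is in the row space of $B_X$ and $L_Zf=0$. Hence $M_Zx=0$, so $x=0$ and $(x,f)\in S_X$. The other type is handled in the same way. So the distance is at least $d_0$.

*The networks.* Each network has $O(t)$ input bits, one per row above, and computes the corresponding sum of rows. Following [11], each input bit is represented by a cloud with one variable for each use. The variables of a cloud are equated along a bounded-degree graph of edge expansion at least $1$.

The rest is an acyclic circuit of copy and addition gates, with one equation per gate. It computes the $O(t)$ auxiliary coordinates directly from the inputs. It also applies $R_2^T$ and then $R_1^T$, and copies each of the $m$ resulting bits along its trail. The qubit at $v\in V_0$ reads the sum of the copies at $v$.

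Given any assignment, take the majority value in each cloud. The number of minority variables is at most the number of violated cloud equations. One minority variable, or one violated gate, changes $O(\log^2n)$ outputs, because the rows of $R_1$ and of $H$ have weight $O(\log n)$. So the spread is $O(\log^2n)$.

*The drawing.* Reserve one use for every pair of an input bit and an auxiliary qubit. Apart from the trails and the qubits on $V_0$, the diagram then has bounded degree and size
$$O(t^2+m_1\log n+m)=O(n/\log n).$$
This part does not depend on the orderings, so we can draw it first.

For each network, the $m$ outputs of $R_1^T$ and the starting points of the $m$ trails form two multisets of vertices of bounded multiplicity. Their imbalance across a cut $(U,V\setminus U)$ is $O(\min(|U|,|V\setminus U|))$. By expansion and the max-flow min-cut theorem, they can be paired by paths of bounded congestion.

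These two pairings fix the orderings in $M_X$ and $M_Z$. Disconnect the reserved uses that are not needed. The trails have bounded congestion in $G$ because they are arc-disjoint in $G'$. We now have a drawing of the whole diagram.

By Lemma 13, $G$ carries a local code with $k=\Omega(n)$ and
$$d=\Omega(d_0/\log^2n)=\Omega(\sqrt n/\log^{3.5}n).$$
For large $n$, this is at least $\sqrt n/\log^4 n$. ∎
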